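# A short proof of the limit theorem for a multivariate renewal-reward process with delays and discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabehasaina and Woo showed that a rescaled vector of discounted Incurred But Not Reported claims converges in distribution to a light tailed limit, and identified its joint moments. They assumed a bounded interarrival density and inputs that are bounded or New Better than Used. We give a short proof from one telescoping identity and the key renewal theorem. It needs only non-lattice interarrival times, nonnegative inputs with an exponential moment and, when there is no discounting, delays with finite means. For exponential delays we then recover their recursion for the limiting moments and their workload formulas for the $G/M/\infty$ queue.

## 1. Introduction and notation

A single event may produce insurance claims of several types, each reported after its own delay. A batch of customers may likewise contain several classes, each with its own service time. The outstanding amounts form a vector of Incurred But Not Reported (IBNR) claims in the first case, and the state of an infinite server queue in the second. Such queues with renewal arrivals were studied by Takács [10]. Woo [11] obtained recursions for the joint moments of the discounted multivariate process, and Rabehasaina and Woo [9, Theorem 10] proved the limit theorem considered here.

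The proof in [9] builds the limit from its moments. It establishes their convergence by induction, bounds them through the renewal density, and invokes the Riesz–Haviland theorem. Two further inductions, one for each class of inputs, control the growth of the moments. Convergence in distribution also follows from a general theorem of Iksanov, Marynych and Meiners [4, Theorem 2.2(a)], extended in [7]. That theorem is proved through convergence of point processes to a stationary renewal process, and it does not address the tails or moments of the limit.

We instead write $\mathbb E[g(\tilde Z(t))]$, for a general test function $g$, as a convolution with the renewal function. Truncated exponentials then give the light tail, sines and cosines give the limit law, and monomials give its moments. No induction, density estimate, moment problem or stationary construction is needed.

The ingredients have precedents. The closest is the proof of Theorem 3.4 of Alsmeyer, Iksanov and Meiners [1]. It contains the telescoping identity for exponential $g$, followed by a contraction estimate, for shot noise with nondecreasing responses at a fixed time. Step 1 below adapts that argument, which is also the mechanism of Khas'minskii's lemma [6], to get a bound uniform in time. For monomials the identity is the moment recursion of [11]. The analytic approach to limit laws under renewal immigration goes back at least to Jagers [5] and Pakes and Kaplan [8]. Our contribution is to obtain the whole theorem from the one identity. None of these works is used in the proofs.

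We now describe the model. The interarrival times $(\tau_i)_{i\ge1}$ are independent and identically distributed (iid) and positive. Put
$$T_i=\tau_1+\dots+\tau_i,\qquad N_t=\#\{i\ge1:T_i\le t\},\qquad m(t)=\mathbb E[N_t],\qquad \lambda=1/\mathbb E[\tau_1],$$
with $1/\infty=0$. The inputs $(X_{i,1},\dots,X_{i,k})$, $i\ge1$, are iid copies of a vector $X\in\mathbb R_+^k$, whose coordinates may be dependent. The delays $L_{i,j}\in[0,\infty)$ are independent, with $L_{i,j}$ distributed as $L_j$. Arrivals, inputs and delays are independent of one another. For a force of interest $\delta\ge0$, let
$$Z_j(t)=\sum_{i=1}^{N_t}e^{-\delta(T_i+L_{i,j})}X_{i,j}\mathbf 1_{\{T_i+L_{i,j}>t\}},\qquad \tilde Z(t)=e^{\delta t}\big(Z_1(t),\dots,Z_k(t)\big).$$

**Notation.** The generic variables $X,L_1,\dots,L_k$ are taken independent of each other and of the process. For $a\ge0$ set
$$V_j(a)=e^{-\delta(L_j-a)}\mathbf 1_{\{L_j>a\}}\in[0,1],\qquad H(a)=\big(X_1V_1(a),\dots,X_kV_k(a)\big).$$
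Thus $H(a)$ is the contribution of a batch of age $a$. If $H_i$ is formed in the same way from the $i$th batch, then
$$\tilde Z(t)=\sum_{i=1}^{N_t}H_i(t-T_i).$$

We write $|x|=x_1+\dots+x_k$ for $x\in\mathbb R_+^k$, and $h\star m(t)=\int_{[0,t]}h(t-y)\,dm(y)$. For $\ell,n\in\mathbb N^k$, let $x^n=\prod_jx_j^{n_j}$ and $\binom n\ell=\prod_j\binom{n_j}{\ell_j}$. The relation $\ell<n$ means that $\ell\ne n$ and $\ell_j\le n_j$ for all $j$. As in [9], put
$$\tilde M_n(t)=\mathbb E[\tilde Z(t)^n],\qquad C_{\ell,n}=\{j:\ell_j<n_j\},\qquad \overline\omega_{u,j}(a)=\mathbb E\big[e^{-uL_j}\mathbf 1_{\{L_j>a\}}\big].$$
For $n\ne\mathbf 0$, the constants $\chi_n$ of [9] are
$$\chi_n=\lambda\int_0^\infty\tilde b_n(t)\,dt,\qquad \tilde b_n(t)=\mathbb E\big[\beta_n(t-\tau_1)\mathbf 1_{\{\tau_1<t\}}\big],\tag{1}$$
where
$$\beta_n(a)=\sum_{\ell<n}\binom n\ell\,\mathbb E[X^{n-\ell}]\,\tilde M_\ell(a)\,e^{(|n|-|\ell|)\delta a}\prod_{j\in C_{\ell,n}}\overline\omega_{(n_j-\ell_j)\delta,j}(a).\tag{2}$$

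Our assumptions are the following.

- **(B0)** Either $\delta>0$, or $\mathbb E[L_j]<\infty$ for all $j$.
- **(B1)** The distribution of $\tau_1$ is non-lattice.
- **(B2)** $\mathbb E[e^{\theta_0|X|}]<\infty$ for some $\theta_0>0$.

Condition (B0) is implicit in [9], whose proof uses finite mean delays. It is needed for the statement itself: when $\delta=0$ and $n$ is the $j$th unit vector, the integral in (1) equals $\mathbb E[X_j]\mathbb E[L_j]$. The explicit assumptions of [9, Theorem 10] are:

- **(A1)** $\tau_1$ has a bounded density.
- **(A2)** Each $X_j$ is bounded or New Better than Used (NBU), the latter meaning that $\mathbb P(X_j>x+y)\le\mathbb P(X_j>x)\mathbb P(X_j>y)$ for all $x,y\ge0$.

**Lemma 1.** *(A1) implies (B1), and (A2) implies (B2).*

The proof opens Section 5.

**Structure of paper.** Section 2 states the identity and Section 3 the limit theorem. Section 4 specializes to exponential delays. The proofs are collected in Section 5.

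## 2. Renewal equations: General test functions

For a Borel function $g:\mathbb R_+^k\to\mathbb R$, consider the effect of adding one batch of age $a$:
$$G_g(a)=g\big(\tilde Z(a)+H(a)\big)-g\big(\tilde Z(a)\big),\qquad \Delta_g(a)=\mathbb E[G_g(a)].$$

**Lemma 2.** *If $\sup_{a\ge0}\mathbb E|G_g(a)|<\infty$, then*
$$\mathbb E[g(\tilde Z(t))]=g(\mathbf 0)+\Delta_g\star m(t),\qquad t\ge0.\tag{3}$$

*Proof.* See Section 5.1.

Although $\Delta_g$ involves the unknown law of $\tilde Z$, we never have to solve (3). It suffices to know that $\Delta_g$ is directly Riemann integrable (dRi). Recall that a Borel function $h:[0,\infty)\to\mathbb R$ is dRi if it is continuous almost everywhere and $\sum_{r\ge0}\sup_{[r,r+1]}|h|<\infty$. We use the classical theorem below; see [3, Section XI.1] and [2, Section V.4].

**Key renewal theorem.** *Under (B1), every dRi function $h$ satisfies $h\star m(t)\to\lambda\int_0^\infty h(a)\,da$ as $t\to\infty$.*

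## 3. General results: Limit distribution, light tails and joint moments

**Theorem 3.** *Assume (B0), (B1) and (B2). Then there are a random vector $\mathcal Z_\infty\in\mathbb R_+^k$ and a number $\theta>0$ such that:*

1. *$\tilde Z(t)\to\mathcal Z_\infty$ in distribution as $t\to\infty$;*
2. *$\mathbb E[e^{\theta|\tilde Z(t)|}]\le2$ for all $t\ge0$, and $\mathbb E[e^{\theta|\mathcal Z_\infty|}]\le2$;*
3. *$\mathbb E[\mathcal Z_\infty^n]=\lim_{t\to\infty}\tilde M_n(t)=\chi_n<\infty$ for every $n\ne\mathbf 0$.*

*Proof.* See Section 5.2.

By Lemma 1, this contains [9, Theorem 10].

**Remark 4.** An appeal to the renewal theorem, which is also made in [9], is to be expected. For $k=1$, $X=1$, $\delta=0$ and a constant delay $d$, assertion 3 with $n=1$ reads $m(t)-m(t-d)\to\lambda d$. This is Blackwell's theorem.

## 4. Exponential delays: Joint moments and workload

Let $\mathcal L^\tau(u)=\mathbb E[e^{-u\tau_1}]$. For $\mu>0$ and $\ell<n$, put
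$$c_{\ell,n}=\#C_{\ell,n},\qquad B_{\ell,n}=\binom n\ell\,\mathbb E[X^{n-\ell}]\prod_{j\in C_{\ell,n}}\frac{\mu}{\mu+(n_j-\ell_j)\delta}.$$
The Laplace transform computation of [9, Theorem 12] carries over to our assumptions.

**Corollary 5 (Joint moments).** *Assume (B1) and (B2), and let every $L_j$ be exponential with rate $\mu$. Then $\chi_n=\lambda D_n(0)$ for $n\ne\mathbf 0$, where for $r\in\mathbb N$*
$$D_n(r)=\mathcal L^\tau(r\mu)\left[\frac{B_{\mathbf 0,n}}{(r+c_{\mathbf 0,n})\mu}+\sum_{\mathbf 0<\ell<n}\frac{B_{\ell,n}\,D_\ell(r+c_{\ell,n})}{1-\mathcal L^\tau((r+c_{\ell,n})\mu)}\right].\tag{4}$$

Now take $k=1$, $X=1$ and $\delta=0$. Then $Q(t)=\tilde Z(t)$ is the size of a $G/M/\infty$ queue, whose workload is
$$Y(t)=\sum_{i=1}^{N_t}(T_i+L_{i,1}-t)^+.$$
The next formulas were proved in [9, Theorem 21] for light tailed interarrival times with a bounded density, using analyticity in $\delta$.

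**Corollary 6 (Workload).** *In the $G/M/\infty$ queue with service rate $\mu$ and interarrival times satisfying (B1),*
$$\lim_{t\to\infty}\mathbb E[Y(t)]=\frac{\lambda}{\mu^2},\qquad \lim_{t\to\infty}\operatorname{Cov}[Y(t),Q(t)]=\frac{\lambda}{\mu^2}\left[\frac1{1-\mathcal L^\tau(\mu)}-\frac\lambda\mu\right].$$

Both corollaries are proved in Section 5.3.

## 5. Proofs

**Proof of Lemma 1.** A distribution with a density is non-lattice. If $X_j$ is NBU, choose $x_0>0$ with $\mathbb P(X_j>x_0)\le1/2$. Then $\mathbb P(X_j>rx_0)\le2^{-r}$ for all $r\in\mathbb N$. So in either case of (A2), $X_j$ has an exponential moment. Now (B2) follows from $e^{\theta|X|}\le\sum_je^{k\theta X_j}$. $\square$

### 5.1. Proof of Lemma 2

We remove the batches one at a time, oldest first. Let $S_i=\sum_{i<l\le N_t}H_l(t-T_l)$, so that $S_0=\tilde Z(t)$ and $S_{N_t}=\mathbf 0$. Then
$$g(\tilde Z(t))-g(\mathbf 0)=\sum_{i\ge1}\mathbf 1_{\{T_i\le t\}}\Big[g\big(S_i+H_i(t-T_i)\big)-g(S_i)\Big].$$
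The time $T_i$, the function $H_i$ and the sequence $(\tau_{i+l},H_{i+l})_{l\ge1}$ are independent, and this sequence is a copy of $(\tau_l,H_l)_{l\ge1}$. Given $T_i=y\le t$, the bracket therefore has the law of $G_g(t-y)$.

The expected absolute values of the terms sum to at most $m(t)\sup_a\mathbb E|G_g(a)|<\infty$, so we may take expectations term by term. Since $\sum_{i\ge1}\mathbb P(T_i\in dy)=dm(y)$, this gives (3). $\square$

### 5.2. Proof of Theorem 3

Let $p(a)=\sum_j\mathbb E[V_j(a)]\le k$. By (B0),
$$\int_0^\infty p(a)\,da=\sum_j\mathbb E\int_0^{L_j}e^{-\delta v}\,dv<\infty.$$
Since $e^{-\delta a}p(a)$ is nonincreasing, $p$ is continuous almost everywhere, and $\sup_{[r,r+1]}p\le e^{2\delta}\int_{r-1}^rp$ for $r\ge1$. Thus $p$ is dRi. The function $p\star m$ is locally bounded and has a finite limit by the key renewal theorem, so
$$\kappa:=\sup_{t\ge0}\,p\star m(t)<\infty.$$

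By (B2) and dominated convergence, we can fix $\theta\in(0,\theta_0]$ such that $\varepsilon:=\mathbb E[e^{\theta|X|}]-1$ satisfies $\kappa\varepsilon\le1/2$. We have $|H(a)|\le|X|\max_jV_j(a)$, and convexity gives $e^{vx}-1\le v(e^x-1)$ for $v\in[0,1]$. As $X$ is independent of the delays,
$$\mathbb E\big[e^{\theta|H(a)|}-1\big]\le\varepsilon\,p(a).\tag{5}$$

**Step 1: The exponential bound.** Let $g(x)=\min(e^{\theta|x|},R)$ with $R\ge1$, and put $K=\sup_t\mathbb E[g(\tilde Z(t))]\le R$. For $z,h\in\mathbb R_+^k$,
$$g(z+h)-g(z)\le g(z)\big(e^{\theta|h|}-1\big).$$
Independence and (5) give $\Delta_g\le K\varepsilon p$. Hence (3) yields $K\le1+K\varepsilon\kappa\le1+K/2$, so $K\le2$. Letting $R\to\infty$, we obtain
$$\sup_{t\ge0}\mathbb E\big[e^{\theta|\tilde Z(t)|}\big]\le2.\tag{6}$$

**Step 2: Convergence of expectations.** Call $g$ *admissible* if it is continuously differentiable and its partial derivatives are $O(e^{\theta|x|/2})$ on $\mathbb R_+^k$. Integrating along the segment from $z$ to $z+h$ gives a constant $c$ such that
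$$|g(z+h)-g(z)|\le c\,e^{\theta|z|/2}\big(e^{\theta|h|/2}-1\big),\qquad z,h\in\mathbb R_+^k.$$
For $u\ge1$, both $u-1$ and $(u-1)^2$ are at most $u^2-1$. So independence, (5) and (6) give
$$\mathbb E|G_g(a)|\le2c\,\varepsilon\,p(a),\qquad \mathbb E[G_g(a)^2]\le2c^2\varepsilon\,p(a).\tag{7}$$

Let $a>0$ be a point that is not an atom of any of the variables $L_j$, $T_i$, $T_i+L_{i,j}$. This excludes only countably many points. Since $N_{a+1}<\infty$, the path of $G_g$ is almost surely continuous at $a$. The second bound in (7) gives uniform integrability, so $\Delta_g$ is continuous at $a$.

The first bound gives $|\Delta_g|\le2c\varepsilon p$. Therefore $\Delta_g$ is dRi, and (3) with the key renewal theorem yields
$$\lim_{t\to\infty}\mathbb E[g(\tilde Z(t))]=g(\mathbf 0)+\lambda\int_0^\infty\Delta_g(a)\,da.\tag{8}$$

**Step 3: The limit and its moments.** The functions $\cos\langle s,x\rangle$ and $\sin\langle s,x\rangle$ are admissible for all $s\in\mathbb R^k$. By (8), the characteristic functions of $\tilde Z(t)$ converge pointwise. The laws are tight by (6), so $\tilde Z(t)$ converges in distribution to some $\mathcal Z_\infty\in\mathbb R_+^k$. Fatou's lemma and (6) give $\mathbb E[e^{\theta|\mathcal Z_\infty|}]\le2$. This proves assertions 1 and 2.

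Finally, let $n\ne\mathbf 0$ and take the admissible function $g(x)=x^n$. By the binomial theorem and independence,
$$\Delta_g(a)=\sum_{\ell<n}\binom n\ell\,\tilde M_\ell(a)\,\mathbb E[X^{n-\ell}]\prod_{j\in C_{\ell,n}}\mathbb E\big[V_j(a)^{n_j-\ell_j}\big]=\beta_n(a),\tag{9}$$
because $\mathbb E[V_j(a)^r]=e^{r\delta a}\,\overline\omega_{r\delta,j}(a)$ for $r\ge1$. By (6), the variables $\tilde Z(t)^n$ are uniformly integrable. Hence (8) gives
$$\mathbb E[\mathcal Z_\infty^n]=\lim_{t\to\infty}\tilde M_n(t)=\lambda\int_0^\infty\beta_n(a)\,da<\infty.$$
Tonelli's theorem applied to (1) shows that $\int_0^\infty\tilde b_n=\int_0^\infty\beta_n$, so this limit is $\chi_n$. $\square$

### 5.3. Proofs of Corollaries 5 and 6

**Proof of Corollary 5.** Here $\mathbb E[V_j(a)^r]=e^{-\mu a}\mu/(\mu+r\delta)$ for $r\ge1$, so (9) becomes
$$\beta_n(a)=\sum_{\ell<n}B_{\ell,n}\,e^{-c_{\ell,n}\mu a}\,\tilde M_\ell(a).$$
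Also $\tilde M_{\mathbf 0}=1$, and $\tilde M_\ell=\beta_\ell\star m$ for $\ell\ne\mathbf 0$ by (3). Let $\hat\beta_n$ and $\hat M_n$ be the Laplace transforms of $\beta_n$ and $\tilde M_n$. For $u\ge0$ and $v>0$,
$$\hat\beta_n(u)=\sum_{\ell<n}B_{\ell,n}\hat M_\ell(u+c_{\ell,n}\mu),\qquad \hat M_{\mathbf 0}(v)=\frac1v,\qquad \hat M_\ell(v)=\frac{\mathcal L^\tau(v)\hat\beta_\ell(v)}{1-\mathcal L^\tau(v)}\quad(\ell\ne\mathbf 0).$$
Thus $D_n(r):=\mathcal L^\tau(r\mu)\hat\beta_n(r\mu)$ satisfies (4), and $\chi_n=\lambda\hat\beta_n(0)=\lambda D_n(0)$. $\square$

**Proof of Corollary 6.** Condition on the arrival times and on the set of customers present at time $t$. By lack of memory, their residual service times are exponential with rate $\mu$. Hence $\mathbb E[Y(t)\mid Q(t)]=Q(t)/\mu$, and
$$\mathbb E[Y(t)]=\frac{\mathbb E[Q(t)]}{\mu},\qquad \operatorname{Cov}[Y(t),Q(t)]=\frac{\operatorname{Var}[Q(t)]}{\mu}.$$
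By Theorem 3 these converge to $\chi_1/\mu$ and $(\chi_2-\chi_1^2)/\mu$. Since $B_{0,1}=B_{0,2}=1$ and $B_{1,2}=2$, recursion (4) gives
$$\chi_1=\frac\lambda\mu,\qquad \chi_2=\frac{\lambda}{\mu\,(1-\mathcal L^\tau(\mu))}.$$
Substituting these values proves both formulas. $\square$

## References

[1] G. Alsmeyer, A. Iksanov and M. Meiners. Power and exponential moments of the number of visits and related quantities for perturbed random walks. *J. Theoret. Probab.* 28 (2015). arXiv:1111.4159.

[2] S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[3] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[4] A. Iksanov, A. Marynych and M. Meiners. Asymptotics of random processes with immigration II: convergence to stationarity. *Bernoulli* 23 (2017). arXiv:1311.6923.

[5] P. Jagers. Age-dependent branching processes allowing immigration. *Theory Probab. Appl.* 13 (1968).

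[6] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4 (1959).

[7] A. Marynych. A note on convergence to stationarity of random processes with immigration. arXiv:1509.07321.

[8] A. G. Pakes and N. Kaplan. On the subcritical Bellman–Harris process with immigration. *J. Appl. Probab.* 11 (1974).

[9] L. Rabehasaina and J.-K. Woo. On a multivariate renewal-reward process involving time delays and discounting: Applications to IBNR process and infinite server queues. arXiv:1611.10202.

[10] L. Takács. *Introduction to the Theory of Queues*. Oxford University Press, 1962.

[11] J.-K. Woo. On multivariate discounted compound renewal sums with time-dependent claims in the presence of reporting/payment delays. *Insurance Math. Econom.* 70 (2016), 354–363.

Theorem numbers for [1], [4] and [9] refer to the arXiv versions.
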